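# THE STABILITY THRESHOLD FOR HEMIREGULARITY OF LIPSCHITZIAN MAPPINGS FROM HILBERT TO FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric hemiregularity, unlike metric regularity, can be destroyed by arbitrarily small perturbations. Let $f$ be a single-valued mapping from a Hilbert space to a finite-dimensional normed space that is Lipschitz continuous around a point and hemiregular at it, with exact bounds $\ell$ and $\kappa$. We prove that if $\ell\kappa<2/\sqrt3$, then hemiregularity survives every continuous perturbation whose calmness modulus is less than $4/(\ell^2\kappa^3)-3/\kappa$. For Euclidean spaces $\mathbb R^n$ and $\mathbb R^m$ with $n>m\ge2$, this radius is best possible for every value $1\le\ell\kappa\le2/\sqrt3$, even for $C^\infty$ perturbations. At $\ell\kappa=2/\sqrt3$ we give an explicit semialgebraic mapping whose openness at the origin is destroyed by arbitrarily small linear perturbations. Below the threshold, and in the same Hilbert/finite-dimensional setting, we obtain versions of two theorems of Aragón Artacho and Mordukhovich on variational systems in which the base need not be uniformly hemiregular, provided that it is continuous in the parameter and uniformly calm in the decision variable. At the threshold both versions fail.

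**Keywords.** Variational analysis, generalized equations, metric hemiregularity, semiregularity, condition number, radius of stability, implicit multifunctions

## 1 Introduction

Consider a *parametric variational system*

$$0\in f(x,y)+Q(y)\tag{1.1}$$

with base $f\colon X\times Y\to Z$, field $Q\colon Y\rightrightarrows Z$, and *solution map*

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(y)\}.\tag{1.2}$$

Aragón Artacho and Mordukhovich [2] pass between properties of $Q$ and of $S$ by solving $f(x,y)+z=0$ for $x$. In their one-point results [2, Theorems 5.4 and 5.5], solvability comes from assuming that $f$ is *metrically hemiregular* in $x$ *uniformly* in $y$. We ask how far this uniformity can be dispensed with.

This is a question about perturbations. A metrically regular mapping with closed graph and exact bound $\kappa$ tolerates all Lipschitzian perturbations of modulus less than $1/\kappa$, and in finite dimensions this radius is exact [7]. Hemiregularity, also called semiregularity [9], has no such stability in general [6]. The closest positive results that we know impose additional structure. Cibulka, Fabian and Kruger [6, Theorem 3.4] treat continuous calm perturbations of linear surjections in finite dimensions. Roubal [13, Theorem 4.1] treats such perturbations of finite-dimensional, possibly set-valued mappings whose localized fibers are acyclic. The implicit multifunction theorem of Uderzo [14] uses a slope condition at nearby points.

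We show that, for a Lipschitzian mapping from a Hilbert space to a finite-dimensional space, stability can be deduced from the exact Lipschitzian bound $\ell$ and the exact hemiregularity bound $\kappa$ alone. Their product $H=\ell\kappa$ is a one-point version of the relative condition number in [2, (3.14)]. If $H<2/\sqrt3$, then hemiregularity is preserved by all continuous perturbations of calmness modulus less than

$$\rho=\ell\Big(\frac4{H^3}-\frac3H\Big)=\ell\cos\Big(3\arccos\frac1H\Big).\tag{1.3}$$

Conversely, for every $H\in[1,2/\sqrt3]$ we construct a mapping from $\mathbb R^3$ to $\mathbb R^2$ whose hemiregularity is destroyed by a $C^\infty$ perturbation of modulus exactly $\rho$. Thus (1.3) is the exact worst-case radius in this class, and $2/\sqrt3$ is the exact threshold.

Section 2 collects the definitions and a geometric tool. Section 3 proves the lower bound (1.3). Section 4 constructs the extremal mappings and shows that neither assumption on the spaces can be omitted. Section 5 returns to (1.1).

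All spaces are real, and $Z\ne\{0\}$. The closed ball with center $\bar x$ and radius $r$ is $\mathbb B_r(\bar x)$. Unless stated otherwise, $\mathbb R^n$ is Euclidean. We write $e_1,e_2$ for the standard basis of $\mathbb R^2$ and put $D:=\{te_1\mid t>0\}$.

## 2 Background material

We use the terminology of [2]. A mapping $F\colon X\rightrightarrows Z$ is *metrically hemiregular* at $(\bar x,\bar z)\in\operatorname{gph}F$ if, for some $\kappa>0$,

$$d\big(\bar x,F^{-1}(z)\big)\le\kappa\|z-\bar z\|\quad\text{for all }z\text{ near }\bar z.$$

The infimum of such $\kappa$ is $\operatorname{hemreg}F(\bar x,\bar z)$, written $\operatorname{hemreg}f(\bar x)$ for single-valued $f$. A hemiregular mapping is *open at the point*: it sends neighborhoods of $\bar x$ onto neighborhoods of $\bar z$.

The mapping $F$ is *strongly subregular* at $(\bar x,\bar z)$ with constant $\gamma$ if $\|x-\bar x\|\le\gamma\,d(\bar z,F(x))$ for $x$ near $\bar x$. It has the *isolated calmness property* there with constant $\ell$ if $\|z-\bar z\|\le\ell\|x-\bar x\|$ for all $(x,z)\in\operatorname{gph}F$ near $(\bar x,\bar z)$. For single-valued $f$, we denote by $\operatorname{lip}f(\bar x)$ the infimum of its Lipschitz constants on neighborhoods of $\bar x$. We call $f$ *calm* at $\bar x$ if

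$$\operatorname{clm}f(\bar x):=\limsup_{x\to\bar x}\frac{\|f(x)-f(\bar x)\|}{\|x-\bar x\|}<\infty.$$

**Definition 2.1 (one-point condition number).** *For $f\colon X\to Z$ Lipschitz continuous around $\bar x$ and hemiregular at $\bar x$, put*

$$H(f;\bar x):=\operatorname{lip}f(\bar x)\cdot\operatorname{hemreg}f(\bar x),\qquad \rho(f;\bar x):=\operatorname{lip}f(\bar x)\Big(\frac4{H(f;\bar x)^3}-\frac3{H(f;\bar x)}\Big).$$

Always $H(f;\bar x)\ge1$, and $\rho(f;\bar x)>0$ exactly when $H(f;\bar x)<2/\sqrt3$.

Our main construction uses the plane slit along $D$. Let $\Pi_\pm:=\{z\in\mathbb R^2\mid\pm z_2\ge0\}$, and let $T$ be obtained by gluing disjoint copies of $\Pi_+$ and $\Pi_-$ along $N:=\{te_1\mid t\le0\}$. Write $z^\pm\in T$ for the copy of $z\in\Pi_\pm$. The metric $d_T$ is Euclidean on each half-plane, and

$$d_T(z^+,w^-):=\inf_{n\in N}\big(\|z-n\|+\|n-w\|\big).$$

The projection $\pi\colon T\to\mathbb R^2$, $\pi(z^\pm):=z$, is nonexpansive.

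Two CAT(0) spaces glued along a complete convex subset form a CAT(0) space [4, Theorem II.11.1], so $T$ is a complete CAT(0) space. Hence the following theorem of Lang and Schroeder [10] applies to it; see also [1, Theorem 5.1].

**Theorem 2.2 (nonexpansive extensions).** *Every nonexpansive mapping from a subset of $\mathbb R^n$ to a complete CAT(0) space has a nonexpansive extension to $\mathbb R^n$.*

**Lemma 2.3 (distance across the slit).** *For $z\in\Pi_+$ and $w\in\Pi_-$ we have*

$$d_T(z^+,w^-)^2\le\|z-w\|^2+(\|z\|+z_1)(\|w\|+w_1).$$

**Proof.** If the segment $[z,w]$ meets $N$, then $d_T(z^+,w^-)=\|z-w\|$. Otherwise the angles $\theta,\theta'$ that $z,w$ make with $e_1$ sum to at most a straight angle. In that case use $d_T(z^+,w^-)\le\|z\|+\|w\|$ and

$$(\|z\|+\|w\|)^2-\|z-w\|^2=4\|z\|\|w\|\cos^2\frac{\theta+\theta'}2\le4\|z\|\|w\|\cos^2\frac\theta2\cos^2\frac{\theta'}2.$$

The last expression equals $(\|z\|+z_1)(\|w\|+w_1)$. △

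## 3 Hemiregularity under calm perturbations

Hemiregularity supplies preimages, but not a continuous choice of them. When $H$ is small, however, short preimages of opposite points are nearly opposite. We can therefore reflect and average them to obtain a continuous approximate inverse. The averaging is the usual partition-of-unity device for approximate selections [5]. Antipodal points also underlie the classical estimates of Olivier [12] for Lipschitz constants of mappings between spheres.

**Theorem 3.1 (robust solvability below the threshold).** *Let $X$ be a Hilbert space and $Z$ a finite-dimensional normed space. Let $f\colon X\to Z$ be Lipschitz continuous around $\bar x$ and hemiregular at $\bar x$, with $H(f;\bar x)<2/\sqrt3$. For every $\rho'\in(0,\rho(f;\bar x))$ there is $r_0>0$ with the following property. If $0<r\le r_0$ and $h\colon\mathbb B_r(\bar x)\to Z$ is continuous with $\sup\|h\|\le\rho'r$, then the equation*

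$$f(x)+h(x)=f(\bar x)$$

*has a solution in $\mathbb B_r(\bar x)$.*

**Proof.** We may assume that $\bar x=0$ and $f(0)=0$. Choose $\ell>\operatorname{lip}f(0)$, $\kappa>\operatorname{hemreg}f(0)$, and $\delta\in(0,1)$ so that

$$c:=\frac{1-\delta}{\ell\kappa}\in\Big(\frac{\sqrt3}2,1\Big)\quad\text{and}\quad\ell(4c^3-3c)\ge\rho'.$$

Put $\nu:=4c^2-1\in(2,3)$. Take $r_0>0$ such that $f$ is $\ell$-Lipschitz on $\mathbb B_{3r_0}(0)$ and every $z$ with $\|z\|\le3r_0/\kappa$ has a preimage of norm at most $\kappa\|z\|$. Fix $r$ and $h$ as in the statement. For each unit vector $v\in Z$ select $p(v)\in X$ with

$$\|p(v)\|\le1,\qquad f\big(\nu r\,p(v)\big)=\frac{\nu r}\kappa v.$$

Let $v,v'$ be unit vectors with $\|v-v'\|<2\delta$, and write $p=p(v)$, $q=p(-v')$. The Lipschitz property gives $\|p-q\|\ge\|v+v'\|/(\ell\kappa)\ge2c$. Since $X$ is a Hilbert space,

$$\begin{aligned}\|\nu p+q\|^2&=\nu(\nu+1)\|p\|^2+(\nu+1)\|q\|^2-\nu\|p-q\|^2\\&\le(\nu+1)^2-4c^2\nu=4c^2.\end{aligned}\tag{3.1}$$

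Cover the unit sphere of $Z$ by finitely many open balls of radius $2\delta$ centered at unit vectors $v_i$. Take a subordinate continuous partition of unity $(\varphi_i)$ and define on the sphere

$$\sigma(v):=-r\sum_i\varphi_i(v)\,p(-v_i).$$

Then $\sigma$ is continuous and $\|\sigma(v)\|\le r$. By (3.1) and convexity of the norm, $\|\sigma(v)-\nu r\,p(v)\|\le2cr$. Consequently,

$$\Big\|(f+h)(\sigma(v))-\frac{\nu r}\kappa v\Big\|\le2c\ell r+\ell(4c^3-3c)r=\ell c\,\nu r<\frac{\nu r}\kappa.\tag{3.2}$$

Extend $\sigma$ by positive homogeneity to the closed unit ball of $Z$, and set

$$\Phi(v):=v-\frac\kappa{\nu r}(f+h)(\sigma(v)).$$

This mapping is continuous, and (3.2) says that $\|\Phi(v)\|<1$ when $\|v\|=1$. By Brouwer's theorem, $\Phi$ followed by the radial retraction onto the ball has a fixed point $v$. If $\|\Phi(v)\|>1$, then $\|v\|=1$, which is impossible. Hence $\Phi(v)=v$, and $x=\sigma(v)$ solves the equation. △

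**Theorem 3.2 (lower bound for the radius of hemiregularity).** *Under the assumptions of Theorem 3.1, let $g\colon X\to Z$ be continuous around $\bar x$ with $\operatorname{clm}g(\bar x)<\rho(f;\bar x)$. Then $f+g$ is hemiregular at $\bar x$, and*

$$\operatorname{hemreg}(f+g)(\bar x)\le\frac1{\rho(f;\bar x)-\operatorname{clm}g(\bar x)}.\tag{3.3}$$

**Proof.** Pick $\operatorname{clm}g(\bar x)<\lambda<\rho'<\rho(f;\bar x)$. For small $z\ne0$ put $r:=\|z\|/(\rho'-\lambda)$ and $h(x):=g(x)-g(\bar x)-z$. Then $\|h\|\le\rho'r$ on $\mathbb B_r(\bar x)$. Theorem 3.1 yields $x\in\mathbb B_r(\bar x)$ with $(f+g)(x)=(f+g)(\bar x)+z$. Letting $\lambda\downarrow\operatorname{clm}g(\bar x)$ and $\rho'\uparrow\rho(f;\bar x)$ gives (3.3). △

## 4 Extremal mappings and exactness of the radius

We begin at the threshold, where an explicit formula is available.

**Theorem 4.1 (instability at the threshold).** *There is a nonexpansive, positively homogeneous, semialgebraic mapping $f_0\colon\mathbb R^3\to\mathbb R^2$ with $\operatorname{lip}f_0(0)=1$ and $\operatorname{hemreg}f_0(0)=2/\sqrt3$ such that, for $Ax:=(-\sqrt3\,x_1/4,\;x_3)$,*

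$$f_0(x)+\varepsilon Ax\notin D\quad\text{for all }x\in\mathbb R^3\text{ and }0<\varepsilon\le\tfrac12.\tag{4.1}$$

*In particular, none of these mappings $f_0+\varepsilon A$ is open at $0$, and neither is $x\mapsto f_0(x)+\|x\|^2Ax$.*

**Proof.** On the half-space $x_2\ge0$ use the orthonormal coordinates $(\xi,x_2,\zeta)$, where $\xi:=(\sqrt3x_1+x_3)/2$ and $\zeta:=(\sqrt3x_3-x_1)/2$. Put

$$r:=\sqrt{\xi^2+x_2^2},\qquad b:=\min\Big\{r,\frac{r+\sqrt3\zeta}2\Big\}=\min\Big\{r,\;x_3+\frac{r-\xi}2\Big\},$$

and define

$$f_0(x):=\begin{cases}(b/r)(\xi,x_2)&\text{if }b>0,\\(-b,0)&\text{if }b\le0.\end{cases}$$

For $x_2\le0$ set $f_0(x):=Jf_0(x_1,-x_2,-x_3)$, where $J(z_1,z_2):=(z_1,-z_2)$.

The two definitions agree on $x_2=0$, because there the first one gives

$$f_0(x_1,0,x_3)=\min\Big\{|x_3|,\frac{\sqrt3x_1+|x_3|}2\Big\}e_1.$$

Indeed, its first component is $|\min\{\xi,x_3\}|$ if $\xi\ge0$ and $\max\{\xi,\xi-x_3\}$ if $\xi<0$, and each equals the displayed minimum. Clearly $f_0$ is positively homogeneous and semialgebraic.

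To prove nonexpansiveness it suffices to consider two points $x,x'$ of the half-space $x_2\ge0$. We have

$$(b-b')^2\le(r-r')^2+(\zeta-\zeta')^2\le\|x-x'\|^2.$$

If $b\le0$ or $b'\le0$, then $\|f_0(x)-f_0(x')\|\le|b-b'|$. Otherwise let $\theta$ be the angle between $(\xi,x_2)$ and $(\xi',x_2')$. Since $bb'\le rr'$,

$$\begin{aligned}\|f_0(x)-f_0(x')\|^2&=(b-b')^2+2bb'(1-\cos\theta)\\&\le(r-r')^2+(\zeta-\zeta')^2+2rr'(1-\cos\theta)=\|x-x'\|^2.\end{aligned}$$

A point $z\in\Pi_+$ has the preimage given by $(\xi,x_2)=z$ and $\zeta=\|z\|/\sqrt3$, whose norm is $2\|z\|/\sqrt3$. By symmetry, $\operatorname{hemreg}f_0(0)\le2/\sqrt3$.

Next we verify (4.1). As $A(x_1,-x_2,-x_3)=JAx$, we may assume that $x_2\ge0$. Suppose that $f_0(x)+\varepsilon Ax=(t,0)$; we must show that $t\le0$. The second component of $f_0(x)$ is nonnegative, so $x_3\le0$ and therefore $b=x_3+(r-\xi)/2$. Note also that $\sqrt3x_1=2\xi-x_3$.

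If $b\le0$, the second component gives $x_3=0$. Then $b=0$, $\xi=r$, and $t=-\varepsilon r/2\le0$.

If $b>0$, normalize $r=1$. From $bx_2+\varepsilon x_3=0$ we obtain

$$b=\frac{\varepsilon(1-\xi)}{2(x_2+\varepsilon)},\qquad t=\xi\Big(b-\frac\varepsilon2\Big)-\frac{bx_2}4,$$

and hence

$$\frac{8(x_2+\varepsilon)}\varepsilon\,t=4\xi(1-\xi-x_2-\varepsilon)-x_2(1-\xi).$$

For $\xi\ge0$ the right-hand side is nonpositive, since $\xi+x_2\ge1$. For $\xi<0$ it is at most $4|\xi|(\varepsilon-|\xi|)-x_2$. This is nonpositive if $|\xi|\ge\varepsilon$, and otherwise it is at most $\varepsilon^2-\sqrt3/2<0$. Thus (4.1) holds.

Finally, (4.1) and Theorem 3.2 exclude $H(f_0;0)<2/\sqrt3$. So both estimates $\operatorname{lip}f_0(0)\le1$ and $\operatorname{hemreg}f_0(0)\le2/\sqrt3$ are equalities. △

The next theorem shows that the radius (1.3) is exact over the whole range of $H$.

**Theorem 4.2 (exactness of the radius).** *Let $1\le H\le2/\sqrt3$ and $\lambda:=4H^{-3}-3H^{-1}$. The following assertions hold:*

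(i) *There are a nonexpansive mapping $f\colon\mathbb R^3\to\mathbb R^2$ and a $C^\infty$ mapping $g\colon\mathbb R^3\to\mathbb R^2$, both vanishing at $0$, such that*

$$\operatorname{lip}f(0)=1,\qquad\operatorname{hemreg}f(0)=H,\qquad\operatorname{lip}g(0)=\operatorname{clm}g(0)=\lambda,$$

*and the range of $f+g$ misses $D$. In particular, $f+g$ is not hemiregular at $0$.*

(ii) *For small $\varepsilon>0$ there are Lipschitz mappings $f_\varepsilon\colon\mathbb R^3\to\mathbb R^2$ vanishing at $0$ and linear operators $A_\varepsilon$ such that the range of $f_\varepsilon+A_\varepsilon$ misses $D$, while*

$$\operatorname{lip}f_\varepsilon(0)\to1,\qquad\operatorname{hemreg}f_\varepsilon(0)\to H,\qquad\|A_\varepsilon\|\to\lambda\quad\text{as }\varepsilon\downarrow0.$$

**Proof.** Let $Px:=(x_1,x_2)$. For $H=1$ take $f=f_\varepsilon=P$ and $g=A_\varepsilon=-P$. For $H>1$ write $c:=1/H=\cos\alpha$ and $s:=\sin\alpha\in(0,1/2]$. Then

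$$\lambda=\cos3\alpha\in[0,1),\qquad\mu:=\sqrt{1-\lambda^2}=\sin3\alpha=s(4c^2-1).$$

We first prescribe $f$ on a surface, so as to ensure hemiregularity. We then extend it so that $f-\lambda P$ factors through $T$.

*Step 1: the surface.* For $v\in\mathbb R^2$ put

$$\tau(v):=sc(\|v\|+v_1)\ge0,\qquad p_\pm(v):=\big(c^2v_1-s^2\|v\|,\;cv_2,\;\pm\tau(v)\big).$$

In the orthonormal basis $(c,0,\pm s)$, $(0,1,0)$, $(-s,0,\pm c)$, the vector $p_\pm(v)$ has coordinates $(cv_1,cv_2,s\|v\|)$. Therefore $\|p_\pm(v)\|=\|v\|$, and for signs $i,j$ we have

$$\|p_i(v)-p_j(v')\|^2=c^2\|v-v'\|^2+s^2(\|v\|-\|v'\|)^2+\begin{cases}0,&i=j,\\4\tau(v)\tau(v'),&i\ne j.\end{cases}\tag{4.2}$$

We shall arrange that

$$f(p_\pm(v))=cv\quad\text{for all }v\in\Pi_\pm.\tag{4.3}$$

*Step 2: a change of variables in the graph.* In the spirit of Minty's graph transformation [11], define a linear mapping of $\mathbb R^3\times\mathbb R^2$ by

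$$\Lambda(x,z):=\Big(\Big(\frac{Px-\lambda z}\mu,\;x_3\Big),\;\frac{z-\lambda Px}\mu\Big).$$

It preserves the quadratic form $\|x\|^2-\|z\|^2$, and its inverse is obtained by replacing $\lambda$ with $-\lambda$. Write $(u_\pm(v),k(v)):=\Lambda(p_\pm(v),cv)$. Then

$$\mu k(v)=(av_1+b\|v\|,\;dv_2),\quad\text{where }a:=c-\lambda c^2,\ \ b:=\lambda s^2,\ \ d:=c(1-\lambda).$$

In particular, $k(\Pi_\pm)\subset\Pi_\pm$. Substituting $\lambda=4c^3-3c$ gives

$$a+b=2sc\mu,\qquad a-b=4cs^2,\qquad d=c(1-c)(2c+1)^2,$$

and consequently

$$a^2-b^2-d^2=c^2(1-c)^2(2c+1)(2c+3)(4c^2-3)\ge0.$$

It follows that

$$\mu^2\|k(v)\|^2\le(av_1+b\|v\|)^2+(a^2-b^2)v_2^2=(a\|v\|+bv_1)^2.$$

Since $a>b\ge0$, taking square roots and adding $\mu k_1(v)$ yields

$$\|k(v)\|+k_1(v)\le\frac{a+b}\mu(\|v\|+v_1)=2\tau(v),\quad\text{with equality if }v_2=0.\tag{4.4}$$

*Step 3: the extension.* For $v\in\Pi_i$ and $v'\in\Pi_j$, invariance of the quadratic form gives

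$$\|u_i(v)-u_j(v')\|^2=\|k(v)-k(v')\|^2+\|p_i(v)-p_j(v')\|^2-c^2\|v-v'\|^2.$$

The right-hand side is at least $d_T\big(k(v)^i,k(v')^j\big)^2$. For $i=j$ this follows from (4.2), and for $i\ne j$ it follows from (4.2), (4.4), and Lemma 2.3. Hence the assignment $u_\pm(v)\mapsto k(v)^\pm$, $v\in\Pi_\pm$, is well defined and nonexpansive. By Theorem 2.2 it extends to a nonexpansive mapping $K\colon\mathbb R^3\to T$.

The $\mathbb R^3$-component of $\Lambda^{-1}(u,\pi K(u))$ is

$$\Psi(u):=\Big(\frac{Pu+\lambda\pi K(u)}\mu,\;u_3\Big).$$

This is the identity plus a contraction, followed by a linear isomorphism. So $\Psi$ is a bi-Lipschitz bijection of $\mathbb R^3$, and $\Lambda^{-1}(\operatorname{gph}\pi K)$ is the graph of a mapping $f\colon\mathbb R^3\to\mathbb R^2$. This mapping is nonexpansive, because $\pi K$ is and $\Lambda$ preserves the quadratic form. It satisfies (4.3) by construction. The Lipschitz mapping $M:=K\circ\Psi^{-1}$ satisfies

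$$f(x)-\lambda Px=\mu\,\pi M(x),\qquad M(p_\pm(v))=k(v)^\pm\quad(v\in\Pi_\pm).\tag{4.5}$$

By (4.3), $f(0)=0$ and $\operatorname{hemreg}f(0)\le H$. Applying (4.2) and (4.3) to distinct small $v,v'\in\Pi_+$ of equal norm shows that $\operatorname{lip}f(0)=1$.

*Step 4: proof of* (i). The sets

$$U_\pm:=M^{-1}\big(\{z^\pm\mid z\in\Pi_\pm\setminus N\}\big)$$

are open and disjoint, and neither contains $0$. Call a function $\varphi\colon\mathbb R^3\to\mathbb R$ *separating* if it is positive on $U_+$, negative on $U_-$, and zero elsewhere. For such a function,

$$\text{the range of }\mu\,\pi M+\varphi e_2\text{ misses }D.\tag{4.6}$$

Indeed, the second component is nonzero on $U_+\cup U_-$, while all other points are sent into $N$.

Every closed subset of $\mathbb R^3$ is the zero set of a nonnegative $C^\infty$ function. Choose such functions $\varphi_\pm$ for the complements of $U_\pm$. Then $\varphi:=\varphi_+-\varphi_-$ is separating. Moreover $\nabla\varphi(0)=0$, since both $\varphi_\pm$ attain their minimum at $0$.

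Put $g:=-\lambda P+\varphi e_2$. Then $\operatorname{lip}g(0)=\operatorname{clm}g(0)=\|\nabla g(0)\|=\lambda$, and the range of $f+g$ misses $D$ by (4.5) and (4.6). If $\operatorname{hemreg}f(0)<H$, then $\rho(f;0)>\lambda$, contrary to Theorem 3.2. This proves (i).

*Step 5: proof of* (ii). The function $\omega(z^\pm):=\pm(\|z\|+z_1)$ is well defined and Lipschitz on $T$, and $\omega\circ M$ is separating. Put

$$\psi(x):=\omega(M(x))-2x_3,\qquad f_\varepsilon:=f+\varepsilon\psi e_2,\qquad A_\varepsilon x:=-\lambda Px+2\varepsilon x_3e_2.$$

The range of $f_\varepsilon+A_\varepsilon=\mu\,\pi M+\varepsilon(\omega\circ M)e_2$ misses $D$ by (4.6). Clearly $\operatorname{lip}f_\varepsilon(0)\to1$ and $\|A_\varepsilon\|\to\lambda$.

Let $L$ be a Lipschitz constant of $\psi$. By (4.5) and the equality case of (4.4), $\psi(p_\pm(v))=0$ when $v_2=0$. Thus $\chi(v):=\psi(p_\pm(v))$, $v\in\Pi_\pm$, defines a continuous function on $\mathbb R^2$ with $|\chi(v)|\le L\|v\|$, and

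$$f_\varepsilon(p_\pm(v))=cv+\varepsilon\chi(v)e_2\quad(v\in\Pi_\pm).$$

For $\varepsilon L<c$ and $z\in\mathbb R^2$, the mapping $v\mapsto(z-\varepsilon\chi(v)e_2)/c$ sends the closed ball of radius $\|z\|/(c-\varepsilon L)$ about $0$ into itself. A Brouwer fixed point provides a preimage of $z$ under $f_\varepsilon$, so that

$$\operatorname{hemreg}f_\varepsilon(0)\le\frac1{c-\varepsilon L}\to H.$$

If $\liminf_{\varepsilon\downarrow0}\operatorname{hemreg}f_\varepsilon(0)<H$, then $\rho(f_\varepsilon;0)>\|A_\varepsilon\|$ for some small $\varepsilon$, again contrary to Theorem 3.2. △

**Remark 4.3 (other dimensions).** Theorems 4.1 and 4.2 carry over to mappings $\mathbb R^n\to\mathbb R^m$ whenever $n>m\ge2$. Replace $f$ by $(x,u,u')\mapsto(f(x),u)$, where $u\in\mathbb R^{m-2}$ and $u'\in\mathbb R^{n-m-1}$, and perturb only the first two components. Scalar multiples realize every positive Lipschitzian bound. For $m=1$ no restriction on $H$ is needed, by the intermediate value theorem.

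For $n=m\ge2$, Theorem 3.2 applies, but we do not determine the best threshold. Our optimality assertions concern the admissible size of perturbations; we do not claim that estimate (3.3) is optimal for smaller ones.

**Remark 4.4 (assumptions on the spaces).** If either assumption on $X$ and $Z$ is omitted, no threshold greater than $1$ is valid.

(i) Equip $\mathbb R^3$ and $\mathbb R^2$ with the maximum norms, and let

$$f(x):=\big(\min\{x_1,|x_3|\},\ \operatorname{median}\{0,x_2,x_3\}\big).$$

This mapping is nonexpansive, and $f(z_1,z_2,\pm\|z\|_\infty)=z$ for $z\in\Pi_\pm$. Hence $H(f;0)=1$. For $\varepsilon>0$, the second component of $f(x)+\varepsilon x_3e_2$ vanishes only if $x_3=0$, and then the first is nonpositive. So the perturbed mapping misses $D$.

(ii) The following example is in the spirit of Furi [8]. Let $X=Z=\mathbb R\oplus_2\ell_2$ and $\delta>0$. Denote by $P_r$ the metric projection of $\ell_2$ onto $\mathbb B_r(0)$, and put

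$$f(t,u):=(t,\;u-P_{\delta|t|}u).$$

The second component is $1$-Lipschitz in $u$ and $\delta$-Lipschitz in $t$. Each $(t,z)$ has a preimage $(t,u)$ with $\|u\|\le\|z\|+\delta|t|$. Thus $H(f;0)\le(1+\delta)^2$.

By [3], the unit ball of $\ell_2$ admits a Lipschitz retraction $R$ onto its sphere. Extend it by $R(u):=u/\|u\|$ for $\|u\|\ge1$. The mapping $G(t,u):=|t|R(u/(\delta|t|))$, with $G(0,u):=0$, is Lipschitz. Hence $g(t,u):=(0,|t|G(t,u))$ has $\operatorname{lip}g(0)=0$. For $t\ne0$, the second component of $(f+g)(t,u)$ has norm $\max\{\|u\|-\delta|t|,0\}+t^2>0$. So $f+g$ omits all points $(t,0)$ with $t\ne0$.

## 5 Applications to variational systems

Let $X$ be a Hilbert space, $Y$ and $W$ Banach spaces, and $Z$ a finite-dimensional normed space. Equip $Y\times W$ with the sum norm. Given $f\colon X\times Y\to Z$ and $g\colon W\to Z$, consider the implicit multifunction

$$\Gamma(y,w):=\{x\in X\mid f(x,y)+g(w)=0\}.$$

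The next result reaches the qualitative conclusions of [2, Theorems 5.4 and 5.5] from hemiregularity of the single mapping $f(\cdot,\bar y)$. In exchange, it requires calmness in $y$ to be uniform in $x$.

**Theorem 5.1 (variational systems without uniform hemiregularity).** *Suppose that there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ and a constant $\eta\ge0$ such that $f(\cdot,y)$ is continuous on $U$ for every $y\in V$ and*

$$\|f(x,y)-f(x,\bar y)\|\le\eta\|y-\bar y\|\quad\text{for all }(x,y)\in U\times V.\tag{5.1}$$

*Let $f(\cdot,\bar y)$ be Lipschitz continuous around $\bar x$ and hemiregular at $\bar x$, with $H(f(\cdot,\bar y);\bar x)<2/\sqrt3$. Put $\rho:=\rho(f(\cdot,\bar y);\bar x)$. The following assertions hold:*

(i) *If $g$ is calm at $\bar w$ and $g(\bar w)=-f(\bar x,\bar y)$, then $\Gamma^{-1}$ is hemiregular at $(\bar x,(\bar y,\bar w))$, with*

$$\operatorname{hemreg}\Gamma^{-1}\big(\bar x,(\bar y,\bar w)\big)\le\frac{\max\{\eta,\operatorname{clm}g(\bar w)\}}\rho.$$

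(ii) *Let $\bar z:=-f(\bar x,\bar y)\in Q(\bar y)$. If the solution map (1.2) has the isolated calmness property at $(\bar x,\bar y)$ with a constant $\ell$ such that $\ell\eta<\rho$, then $Q$ is strongly subregular at $(\bar y,\bar z)$ with every constant $\gamma>\ell/(\rho-\ell\eta)$.*

**Proof.** Fix $\rho'\in(0,\rho)$ and put $\bar z:=-f(\bar x,\bar y)$. For $(y,z)$ near $(\bar y,\bar z)$, apply Theorem 3.1 to $f(\cdot,\bar y)$ with

$$h(x):=f(x,y)-f(x,\bar y)+z-\bar z,\qquad r:=\frac{\eta\|y-\bar y\|+\|z-\bar z\|}{\rho'}.$$

This gives a point $x$ satisfying

$$f(x,y)+z=0,\qquad\rho'\|x-\bar x\|\le\eta\|y-\bar y\|+\|z-\bar z\|;\tag{5.2}$$

if $r=0$, take $x=\bar x$. Setting $z=g(w)$ and letting $\rho'\uparrow\rho$ proves (i).

For (ii), choose $\rho'\in(\ell\eta,\rho)$ with $\ell/(\rho'-\ell\eta)\le\gamma$. Let $a>0$ be small, and take $y\in\mathbb B_a(\bar y)$ and $z\in Q(y)\cap\mathbb B_a(\bar z)$. The point $x$ in (5.2) satisfies $y\in S(x)$, so $\|y-\bar y\|\le\ell\|x-\bar x\|$. Together with (5.2), this gives $\|y-\bar y\|\le\gamma\|z-\bar z\|$. For $z\in Q(y)\setminus\mathbb B_a(\bar z)$ the same inequality holds as soon as $\|y-\bar y\|\le\gamma a$. Taking the infimum over $z\in Q(y)$ completes the proof. △

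**Remark 5.2 (failure of both assertions at the threshold).** Take $X=\mathbb R^3$, $Y=\mathbb R$, and $W=Z=\mathbb R^2$, with all reference points at the origin. With $f_0$ and $A$ from Theorem 4.1, put

$$f(x,y):=f_0(x)+y^2Ax,\qquad g(w):=w,\qquad Q(y):=\{-y^2e_1\}.$$

The base is locally Lipschitz and semialgebraic, (5.1) holds locally with any $\eta>0$, and $H(f(\cdot,0);0)=2/\sqrt3$. By (4.1), the equation $f(x,y)=y^2e_1$ has no solution when $0<|y|\le1/2$. Hence $\Gamma(y,-y^2e_1)=\emptyset$ for these $y$, and $\Gamma^{-1}$ is not hemiregular.

For the same reason, $S(x)\cap[-1/2,1/2]\subset\{0\}$ for all $x$, so $S$ has the isolated calmness property with constant $0$. Yet $d(0,Q(y))=y^2$, so $Q$ is not strongly subregular. Thus the uniformity of hemiregularity in [2, Theorems 5.4 and 5.5] cannot be dropped at condition number $2/\sqrt3$, even when the dependence on $y$ is polynomial.
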